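# Hedging and Identification in First-Price Auctions without a Most Pessimistic Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-price auctions with maxmin bidders whose set of priors has no most pessimistic element. Such an element is necessary and sufficient for an efficient equilibrium to exist for every valuation distribution. When the priors form a smooth divergence ball of radius $\eta$ with bounded likelihood ratios, a symmetric equilibrium exists, and in every one almost every type randomizes her bid. For small $\eta$, the object is misallocated with probability of exact order $\sqrt\eta$, which is also the order of the effect of ambiguity on bids. Yet the bid quantiles are within $O(\eta^{2/3})$ of those in the model of Aryal and Kim (2015), and within $O(\eta)$ away from the top. Their identification argument recovers risk aversion exactly and ambiguity to first order, although bids no longer rank values.

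## 1. Introduction

We study first-price auctions in which bidders with maxmin preferences (Gilboa and Schmeidler, 1989) face a set $\Gamma$ of valuation distributions, none of which is the worst for every bid. Aryal and Kim (2015) built an empirical model of maxmin bidding on the assumption that $\Gamma$ contains its own lower envelope $F^*$. Bidders then act as if $F^*$ were true, and bids increase with values. Variation in the number of bidders identifies the true distribution $F_0$, the CRRA coefficient, and the $D$-function defined by $F^*=D(F_0)$.

Compactness and convexity of $\Gamma$ do not deliver this assumption. It fails for balls of relative entropy (Hansen and Sargent, 2001) and of other smooth divergences. How do bidders behave when it fails, and what do their bids identify?

It may seem that nothing changes, because a single bid is still evaluated with the lower envelope. But two bids now have different worst cases, so a lottery over them is a hedge in the sense of Raiffa (1961). Spreading a bid over a distance $h$ has a cost of order $h^2$ and, against deterministic rivals, a benefit of order $h$.

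The paper makes three contributions. First, we show that a most pessimistic prior is exactly what guarantees an efficient equilibrium (Proposition 1). For smooth divergence balls of any radius $\eta>0$, an equilibrium exists, but almost no type bids deterministically (Propositions 2 and 3). The usual purification of games with atomless independent types (Milgrom and Weber, 1985) therefore fails completely. Second, we show that in every equilibrium the misallocation probability has exact order $\sqrt\eta$ (Proposition 4). Third, we show that hedging leaves the distribution of bids unchanged to that order, and we bound the errors of the identification formulas (Propositions 5 and 6). We do not solve for the equilibrium, and we assume no monotonicity of strategies.

The theory of maxmin auctions was developed by Lo (1998), Bose, Ozdenoren and Pape (2006) and Bodoh-Creed (2012). The closest model to ours is that of Baik and Hwang (2021). They use divergence balls and show that the first-price auction is optimal among efficient mechanisms that pay no premiums to losers, assuming that bidders cannot hedge by randomizing. Gretschko and Mass (2024) obtain efficiency under another solution concept when bidders know only the mean value. We use the mixed equilibrium of Kajii and Ui (2005). A recent preprint (arXiv:2612.26081) adopts the same timing to study the price of anarchy, and proves that approximate equilibria exist with finitely many values.

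On the econometric side, Grundl and Zhu (2015) and Aryal, Grundl, Kim and Zhu (2018) identify beliefs by inverting an increasing bid function, following Guerre, Perrigne and Vuong (2000, 2009). No such function exists here. We know of no earlier counterpart to the total failure of purification, the misallocation rate, or the identification bounds.

Section 2 presents the model, Section 3 treats divergence balls, Section 4 misallocation, and Section 5 identification. Section 6 concludes.

## 2. Model and Equilibrium

One object is sold to $n\ge2$ bidders in a first-price auction with no reserve price. Ties are broken uniformly.

**Assumption 1.** Types $\tau=(s,z)$ are independent and uniform on $T=[0,1]^2$. Type $\tau$ has value $v(s)$ and bids in $[0,v(s)]$. The quantile function $v=F_0^{-1}$ is $C^2$ on $[0,1]$, with $v'>0$, $v(0)=0$ and $v(1)=1$. Utility is $u(w)=w^{1-\theta}$ with $\theta\in[0,1)$.

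The coordinate $z$ is private information that does not affect payoffs, and strategies may ignore it. We write $t$ for a rival's type, $s_t$ for its first coordinate, and $\mathbf 1_x$ for the indicator of $\{t:s_t\le x\}$. Integrals with no stated measure are over $T$. We set
$$p:=\frac{n-1}{1-\theta}\ge1 .$$

A prior is described by its likelihood ratio $q$ with respect to the truth. Under $q$, the rivals' types are independent with density $q$.

**Assumption 2.** $\Gamma$ is a convex, $L^2$-closed set of probability densities on $T$ that contains $1$. There are constants $0<a<1<A<\infty$ with $a\le q\le A$ for all $q\in\Gamma$.

The set $\Gamma$ is thus weakly compact. The $D$-function is
$$D(x):=\min_{q\in\Gamma}\int q\,\mathbf 1_x ,$$
and its slopes lie in $[a,A]$. A prior is *most pessimistic* if it attains this minimum for every $x$. The bidding strategy of Aryal and Kim (2015), as a function of the quantile, is
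$$\beta(s):=v(s)-\frac{U_D(s)}{D(s)^p},\qquad U_D(s):=\int_0^sD(r)^p\,dv(r).\tag{1}$$
It is strictly increasing, solves $\beta'=p(v-\beta)D'/D$ almost everywhere, and satisfies
$$(v(s)-\beta(x))D(x)^p=U_D(s)-\int_x^s\big[D(r)^p-D(x)^p\big]\,dv(r).\tag{2}$$

A strategy assigns to each type, measurably, a lottery $\sigma_\tau$ over bids with distribution function $G_\tau$. Under $q$, a rival's bid has distribution function $G^q(b):=\int q(t)G_t(b)\,dt$. The observed bid distribution is $G:=G^1$. Type $\tau$ evaluates a lottery $\mu$ by
$$\min_{q\in\Gamma}\int u(v(s)-b)\Pr\nolimits_q(b\text{ wins})\,\mu(db).\tag{3}$$
Throughout, an *equilibrium* is a symmetric strategy that maximizes (3) for almost every type.

**Lemma 1.** *Under Assumptions 1 and 2, $\sigma$ is an equilibrium if and only if $G$ has no atom and, for almost every $\tau$, there is $q_\tau\in\Gamma$ such that:*

*(i) every $b\in\operatorname{supp}\sigma_\tau$ maximizes $(v(s)-b)G^{q_\tau}(b)^p$ over $[0,1]$;*

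*(ii) $q_\tau$ minimizes $\int q\,\pi_\tau$ over $\Gamma$, where*
$$\pi_\tau(t):=\frac{\int G_t(b)\,(v(s)-b)^{1/p}\,\sigma_\tau(db)}{\int (v(s)-b)^{1/p}\,\sigma_\tau(db)}\in[0,1].$$

*Proof.* Suppose $G$ has an atom of size $d$ at $b$ in an equilibrium. Then some optimizing type with $v(s)>b$ has an atom there. Moving that atom slightly upward raises its winning probability by at least $(ad)^{n-1}/n$ under every prior, at an arbitrarily small cost. This is a contradiction.

When $G$ has no atom, the integral in (3) is
$$J(\mu,q)=\int\big[(v(s)-b)^{1/p}G^q(b)\big]^{n-1}\mu(db).$$
It is affine in $\mu$, convex in $q$, and weakly continuous in each, on compact convex sets. By the minimax theorem (Sion, 1958), $\sigma_\tau$ is optimal if and only if it belongs to a saddle point $(\sigma_\tau,q_\tau)$.

Optimality of $\sigma_\tau$ against $q_\tau$ is (i). The maximum in (i) is at least
$$\big(v(s)-v(s/2)\big)(as/2)^p>0\qquad(s>0),\tag{4}$$
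as the bid $v(s/2)$ shows. Given (i), the bracket in $J(\sigma_\tau,q_\tau)$ is therefore a positive constant on the support. The derivative of $J(\sigma_\tau,\cdot)$ at $q_\tau$ toward $q$ is then a positive multiple of $\int(q-q_\tau)\pi_\tau$. By convexity, optimality of $q_\tau$ is (ii). ∎

By (4), every bid in the support has $b<v(s)$ and $G(b)>0$. Note also that the set of equilibria depends on $(n,\theta)$ only through $p$.

Fix an equilibrium. Let $S$ and $\mathbf b$ be the quantile and the bid of a random bidder, and let $B$ be the left-continuous quantile function of $G$. The *rank* $X:=G(\mathbf b)$ is uniform, and $\mathbf b=B(X)$ almost surely. Let $Y:=G^{q_\tau}(\mathbf b)$ be the rank under the bidder's own worst case, and define
$$U(s):=\min_{q\in\Gamma}\max_{b\in[0,1]}(v(s)-b)G^q(b)^p.$$
The next lemma is an envelope formula in the spirit of Bodoh-Creed (2012).

**Lemma 2.** *For a type satisfying (i) and (ii), the maximum in (i) is $U(s)$. Hence $(v(S)-\mathbf b)Y^p=U(S)$ almost surely. Moreover,*
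$$U(r)=\mathbb E\big[v'(S)Y^p;\,S\le r\big]\qquad\text{for all }r\in[0,1].$$

*Proof.* Put $w=v(s)$. For every $q\in\Gamma$, Jensen's inequality and (ii) give
$$\int(w-b)G^q(b)^p\,d\sigma_\tau\ge\Big(\int(w-b)^{1/p}G^{q_\tau}(b)\,d\sigma_\tau\Big)^p.$$
The right side is the maximum in (i), which therefore equals $U(s)$.

The function $U$ is $1$-Lipschitz in $v(s)$, and $U(0)=0$. Let $q$ attain $U(r)$, and put $g_r(b)=G^q(b)^p$ and $h=v(r)-w$. Then
$$U(r)\ge\int(w+h-b)g_r\,d\sigma_\tau\ge U(s)+h\int g_r\,d\sigma_\tau .$$
The function $(w-b)g_r(b)$ is at most $U(s)+2|h|$, and its $\sigma_\tau$-mean is at least $U(s)$. It therefore tends to $U(s)$ in $L^1(\sigma_\tau)$ as $r\to s$. Since $w-b\ge U(s)>0$ on the support, $g_r\to(G^{q_\tau})^p$ in $L^1(\sigma_\tau)$.

Letting $r\to s$ from both sides gives $U'(s)=v'(s)\int(G^{q_\tau})^p\,d\sigma_\tau$ wherever $U'(s)$ exists. Integrating proves the formula. ∎

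Let $M$ be the probability that the bidder with the highest value loses. We call the equilibrium *efficient* if $M=0$. Define
$$\iota(s,b):=\int|G_t(b)-\mathbf 1_s(t)|\,dt .$$
This is the probability that a bidder at $(s,b)$ and a given rival are ordered one way by value and the other way by bid. If that happens and all other bidders have quantiles below $s$, the object is misallocated. Hence
$$|G(b)-s|\le\iota(s,b),\qquad M\ge\mathbb E\big[S^{n-2}\iota(S,\mathbf b)\big].\tag{5}$$

**Proposition 1.** *Fix $n$, $\theta$ and a set $\Gamma$ satisfying Assumption 2. An efficient equilibrium coincides with $\beta$ almost everywhere. One exists for every $v$ in Assumption 1 if and only if $\Gamma$ has a most pessimistic prior.*

*Proof.* If $M=0$, then (5) gives $X=S$. So $\mathbf b=B(S)$, $\pi_\tau=\mathbf 1_s$ and $Y=D(S)$ almost surely. Lemma 2 then gives $U=U_D$ and $\mathbf b=\beta(S)$.

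If $q^*$ is most pessimistic, then $\beta$ satisfies (ii) with $q_\tau=q^*$. It satisfies (i) because the integral in (2) is nonnegative.

Conversely, fix $\varepsilon\in(0,1)$. Choose $v$ with so much of the mass of $dv$ in $[\varepsilon/2,\varepsilon]$ that $U_D(1)\le(1+\varepsilon)U_D(\varepsilon)$. In the efficient equilibrium, let $q_\varepsilon$ attain $U(1)=U_D(1)$. Since $1-\beta(x)\ge U_D(x)/D(x)^p$, we have for $x\ge\varepsilon$
$$\Big(\int q_\varepsilon\mathbf 1_x\Big)^p\le\frac{U_D(1)}{1-\beta(x)}\le(1+\varepsilon)D(x)^p.$$
Any weak limit point of $q_\varepsilon$ as $\varepsilon\to0$ is most pessimistic. ∎

## 3. Divergence Neighborhoods

### 3.1. Specification of the Priors

From now on we maintain Assumption 1 and the following special case of Assumption 2.

**Assumption 3.** $\Gamma=\{q:\int q=1,\ \int\phi(q)\le\eta\}$ for some $\eta>0$. The function $\phi$ is $C^2$ on $(a,A)$, with $\inf\phi''>0$ and $\phi(1)=\phi'(1)=0$. It tends to $+\infty$ at $a$ and $A$, and equals $+\infty$ outside $(a,A)$.

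The function $\phi$ may agree with the relative entropy, Hellinger or $\chi^2$ integrand on any compact subinterval of $(a,A)$. The bounds $a$ and $A$ can be arbitrarily loose. They keep the density of $F^*$ positive and bounded, as in Aryal and Kim (2015).

Below, $c$ and $C$ denote positive constants that depend only on $(n,\theta,v,\phi)$, and the same holds for the constants in $O(\cdot)$. In particular, they do not depend on $\eta$ or on the equilibrium. Strong convexity gives
$$\|q-1\|_2\le C\sqrt\eta\qquad(q\in\Gamma).\tag{6}$$
The map $\psi:=(\phi')^{-1}:\mathbb R\to(a,A)$ is strictly increasing and Lipschitz. The next facts are standard in robust optimization (see Ben-Tal et al., 2013), and we include the short proof.

**Lemma 3.** *Let $f:T\to[0,1]$ be measurable.*

*(a) If $f$ is not almost everywhere constant, $\int qf$ has a unique minimizer over $\Gamma$. It has the form $q=\psi(\kappa-\lambda f)$ with $\lambda>0$, and $\int\phi(q)=\eta$.*

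*(b) $\int qf\ge D(\int f)$ for all $q\in\Gamma$. The function $D$ is convex, and for $x\in(0,1)$ the value $D(x)$ is the smallest $y$ with*
$$x\,\phi\Big(\frac yx\Big)+(1-x)\,\phi\Big(\frac{1-y}{1-x}\Big)\le\eta.\tag{7}$$

*Proof.* (a) For each $\lambda\ge0$ there is a unique $\kappa$, continuous in $\lambda$, that makes $q_\lambda=\psi(\kappa-\lambda f)$ a density. Choose $y_1<y_2$ such that $\{f\le y_1\}$ and $\{f\ge y_2\}$ have positive measure. On one of these sets $|\kappa-\lambda f|\ge\lambda(y_2-y_1)/2$. Hence $\int\phi(q_\lambda)$ runs continuously from $0$ to $\infty$, and equals $\eta$ at some $\lambda>0$.

For any other $q\in\Gamma$, strict convexity gives $\eta\ge\int\phi(q)>\eta-\lambda\int f(q-q_\lambda)$. Thus $\int qf>\int q_\lambda f$.

(b) Let $x=\int f\in(0,1)$ and $y=\int qf$. Jensen's inequality with weights $f/x$ and $(1-f)/(1-x)$ gives (7). Conversely, when $f=\mathbf 1_x$, every solution of (7) is attained by a two-valued $q\in\Gamma$. The left side of (7) is jointly convex in $(x,y)$, so $D$ is convex. ∎

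We write $q^x$ for the minimizer associated with $\mathbf 1_x$, and set $q^1:=1$. For $x\in(0,1)$ it jumps at $x$ and nowhere else, so $\Gamma$ has no most pessimistic prior. From (7), $D(x)/x\to a$ as $x\to0$. Also from (7), for fixed $x$ and $\eta\to0$,
$$D(x)=x-\sqrt{2\eta\,x(1-x)/\phi''(1)}+o(\sqrt\eta).\tag{8}$$

**Example 1 (the gain from hedging).** Let $n=2$, $\theta=0$, and $\phi(y)=(y-1)^2$ near $1$. Fix $s\in(0,1)$ and a small $\eta$, and let the rival follow $\beta$. For the payoffs considered here, the worst case is the mean less $\sqrt\eta$ standard deviations.

Suppose type $s$ bids $\beta(s-h)$ or $\beta(s+h)$ with equal probability. Conditional on the rival's type, she wins with probability $1$, $1/2$ or $0$. This has mean $s$ and variance $s(1-s)-h/2$, so her payoff is
$$(v(s)-\beta(s))\Big[s-\sqrt{\eta\,\big(s(1-s)-h/2\big)}\Big]+O(h^2).$$
Its right derivative at $h=0$ is positive. Hence $\beta$ is not an equilibrium.

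### 3.2. Existence

We apply the distributional fixed-point argument of Mas-Colell (1984) to a smoothed auction, and then exclude ties in the limit.

**Proposition 2.** *For every $\eta>0$ an equilibrium exists.*

*Proof.* By Lemma 1 we may take $n=2$ and $u(w)=w^\alpha$ with $\alpha=1/p$.

For a bounded random variable $f$, let $I(f)$ be the minimum of $\mathbb E[qf]$ subject to $\mathbb Eq=1$ and $\mathbb E\phi(q)\le\eta$. Replacing $q$ by $\mathbb E[q\mid f]$ shows that $I(f)$ depends only on the law of $f$. The functional $I$ is $A$-Lipschitz in $L^1$. It also satisfies $I(f+g-k)\ge I(f)+a\mathbb Eg-k$ for $g\ge0$ and constants $k$.

Let $K$ be the compact metric space of pairs $(s,\mu)$, where $\mu$ is a lottery on $[0,v(s)]$. Let $\mathcal N$ be the compact convex set of laws on $K$ under which $s$ is uniform. Choose a continuous nondecreasing $\chi_\varepsilon$ that vanishes on $(-\infty,-\varepsilon]$ and satisfies $\chi_\varepsilon(y)+\chi_\varepsilon(-y)=1$. For $\nu\in\mathcal N$, define
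$$J_\varepsilon(s,\mu,\nu):=I\Big(\iint(v(s)-b)^\alpha\chi_\varepsilon(b-\tilde b)\,\mu(db)\,\tilde\mu(d\tilde b)\Big),\qquad(\tilde s,\tilde\mu)\sim\nu .$$

By Skorokhod's representation, $J_\varepsilon$ is continuous. By Berge's theorem, the set $R(\nu)\subset K$ of best-responding pairs has a closed graph and contains a pair for every $s$. The correspondence $\nu\mapsto\{\nu'\in\mathcal N:\nu'(R(\nu))=1\}$ therefore has a closed graph and convex values, which are nonempty by measurable selection. The Kakutani–Fan–Glicksberg theorem gives a fixed point $\nu_\varepsilon$. Let $\nu_\varepsilon\to\nu$ along a sequence $\varepsilon\to0$.

Suppose the bid distribution under $\nu$ has an atom at $b_0$. Then for some $\delta,d>0$ the event $\{v(s)>b_0+\delta,\ b=b_0\}$ has probability above $d$. Fix $h<\delta/4$. For small $\varepsilon<h$, the open event $E=\{v(s)>b_0+\delta,\ |b-b_0|<h\}$ has probability above $d$ under $\nu_\varepsilon$.

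Let each type replace her bids in $E$ by $b_0+2h$. This lowers her utility of winning by at most $(3h)^\alpha$ and never lowers a winning probability. When both bidders are in $E$, it raises the average winning probability from $1/2$ to $1$. The gain, averaged over types, is thus at least
$$a(\delta/2)^\alpha d^2/2-(3h)^\alpha .$$
This is positive for small $h$, a contradiction. So the limit bid distribution has no atom.

It follows that any fixed $\mu$ ties with probability zero against $\nu$-almost every $\tilde\mu$. By Skorokhod's representation, $J_\varepsilon(s_\varepsilon,\mu_\varepsilon,\nu_\varepsilon)$ converges to the unsmoothed payoff whenever $(s_\varepsilon,\mu_\varepsilon)\to(s,\mu)$.

Every point of $\operatorname{supp}\nu$ is a limit of points of $\operatorname{supp}\nu_\varepsilon$. Every deviation is a limit of feasible deviations, obtained by truncating bids at $v(s_\varepsilon)$. Hence $\nu$ is concentrated on best responses to itself. Finally, since $z$ is uniform, there is a measurable $\sigma$ such that $(s,\sigma_{(s,z)})$ has law $\nu$. Because $I$ depends only on laws, $\sigma$ is an equilibrium. ∎

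### 3.3. Randomization

Example 1 rules out one strategy. It leaves open that some types bid deterministically while others supply enough noise to remove their gain from hedging. We now exclude this.

Call $\tau$ *regular* if $0<s<1$, conditions (i) and (ii) hold, and $\sigma_\tau\{b:G(b)<1\}>0$. Almost every type is regular, because $X$ is uniform. For a regular type $\int\pi_\tau<1$, whereas $\pi_\tau=1$ on rivals with sufficiently low values. So Lemma 3 gives
$$q_\tau=\psi(\kappa_\tau-\lambda_\tau\pi_\tau),\qquad q_\tau^-:=\psi(\kappa_\tau-\lambda_\tau)\le q_\tau\le\psi(\kappa_\tau)=:q_\tau^+,\tag{9}$$
with $q_\tau^-<1<q_\tau^+$.

**Proposition 3.** *For every $\eta>0$ and every equilibrium, the types whose bid is deterministic form a null set.*

*Proof.* Let $P$ be the set of regular types with a deterministic bid $b_\tau$, and suppose it has positive measure. The measure of types in $P$ with rank at most $x$ is a nondecreasing $1$-Lipschitz function of $x$. For almost every $\tau\in P$, this function has a derivative $r>0$ at $G(b_\tau)$.

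Attach to $\tau\in P$ the point $(b_\tau,s,\kappa_\tau,\lambda_\tau)\in\mathbb R^4$. Suppose this point is not a limit of such points with strictly larger bids. Then $b_\tau$ is the largest bid among the points in some open box with rational corners. Only countably many bids are of this kind, and a null set of types uses them.

We can therefore choose $\tau\in P$ with $r>0$, and $\tau_j\in P$ whose points converge to that of $\tau$, with bids $b_j>b:=b_\tau$. Write $q=q_\tau$ and $q_j=q_{\tau_j}$, and let $\Delta_j$ denote an increment from $b$ to $b_j$. Condition (i) for $\tau_j$ implies $\Delta_jG>0$. By (9),
$$q(t)=\psi\big(\kappa_\tau-\lambda_\tau G_t(b)\big),\qquad q_j(t)=\psi\big(\kappa_\tau-\lambda_\tau G_t(b_j)\big)+o(1)$$
uniformly in $t$. Thus $q_j\le q+o(1)$ everywhere. On the types in $P$ that bid in $(b,b_j]$, we have $q_j=q-(q_\tau^+-q_\tau^-)+o(1)$. Integrating against $G_t(b_j)-G_t(b)$ gives
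$$\Delta_jG^{q_j}\le\Delta_jG^q-\big[r(q_\tau^+-q_\tau^-)-o(1)\big]\Delta_jG.\tag{10}$$

On the other hand, $q_j\to q$ pointwise, so $G^{q_j}(b)\to G^q(b)$. Put $k=G^q(b)/[p(v(s)-b)]>0$. Condition (i), for $\tau$ and for $\tau_j$ respectively, gives
$$\Delta_jG^q\le(k+o(1))(b_j-b),\qquad\Delta_jG^{q_j}\ge(k-o(1))(b_j-b).$$
Since $\Delta_jG^q\le A\,\Delta_jG$, it follows that $\Delta_jG^{q_j}\ge\Delta_jG^q-o(\Delta_jG)$. This contradicts (10). ∎

## 4. Misallocation

Types with different worst cases need not order their bids by value, so we first bound the disorder. Two regular types with $s_1<s_2$ *cross* if they have bids $b_1>b_2$ in their supports. Let $\ell_\tau$ be the supremum of $|s_t-s|$ over types $t$ that cross $\tau$, or zero if there are none.

If $b\in\operatorname{supp}\sigma_\tau$, then
$$G_t(b)=\pi_\tau(t)=\mathbf 1_s(t)\quad\text{for almost every $t$ that does not cross }\tau.\tag{11}$$
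In particular, $|G(b)-s|\le\ell_\tau$. Put $\omega_\tau:=\log(q_\tau^+/q_\tau^-)$. By (9), as measures,
$$e^{-\omega_\tau}\,d\log G\le d\log G^{q_\tau}\le e^{\omega_\tau}\,d\log G.\tag{12}$$

**Lemma 4.** *If $\tau_1$ and $\tau_2$ cross, then $\log(s_2/s_1)\le C(\omega_{\tau_1}+\omega_{\tau_2})$. Hence $s_2\le Ls_1$ for a constant $L$, and $s/L\le G(b)\le Ls$ on the support of every regular type.*

*Proof.* Write $v_i=v(s_i)$. Condition (i) for the two types and (12) give
$$e^{-\omega_{\tau_1}}\int_{b_2}^{b_1}\frac{dy}{v_1-y}\le p\log\frac{G(b_1)}{G(b_2)}\le e^{\omega_{\tau_2}}\int_{b_2}^{b_1}\frac{dy}{v_2-y}.$$
Since $(v_2-y)/(v_1-y)\ge v_2/v_1$, we get $\log(v_2/v_1)\le\omega_{\tau_1}+\omega_{\tau_2}$. Now use $v'(s)/v(s)\ge c/s$, the bound $\omega_\tau\le\log(A/a)$, and (11). ∎

The finer estimates are stated in terms of
$$\epsilon(s):=\frac{\eta}{1-s+\eta^{1/3}}\le\eta^{2/3}.$$

**Lemma 5.** *For all sufficiently small $\eta$, every regular $\tau$ and every $b\in\operatorname{supp}\sigma_\tau$:*

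*(a) $\ell_\tau\le C\sqrt{s\,\epsilon(s)}$;*

*(b) $0\le G^{q_\tau}(b)-D(G(b))\le C\epsilon(s)$;*

*(c) $q_\tau^+-q_\tau^-\le C\sqrt{\eta/(s(1-s))}$ whenever $1-s\ge C\eta^{1/3}$.*

*Proof.* Let $x=G(b)$. By (11), the functions $t\mapsto G_t(b)$, $\pi_\tau$ and $\mathbf 1_x$ agree almost everywhere outside the strip $N=\{t:|s_t-s|\le\ell_\tau\}$. Condition (ii) gives $\int(q_\tau-1)\pi_\tau\le\int(q^x-1)\pi_\tau$. Replace $\pi_\tau$ by $G_t(b)$ on the left and by $\mathbf 1_x$ on the right. Together with Lemma 3(b), this yields
$$0\le G^{q_\tau}(b)-D(x)\le\int_N\big(|q_\tau-1|+|q^x-1|\big).\tag{13}$$

*Step 1: a uniform bound.* Let $\ell=\sup_\tau\ell_\tau$, which we may assume positive. By (6) and the Cauchy–Schwarz inequality, the right side of (13) is at most $C\sqrt{\eta\ell}$.

Take crossing types with bids $b_1>b_2$ and ranks $x_i=G(b_i)$. By Lemma 4, the numbers $s_i$, $x_i$, $D(x_i)$ and $G^{q_{\tau_i}}(b_i)$ are all within constant factors of $s_1$. For $\{i,j\}=\{1,2\}$, condition (i), (13) and Lemma 3(b) give
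$$(v_i-b_i)D(x_i)^p+Cs_1^{p-1}\sqrt{\eta\ell}\ \ge\ (v_i-b_j)D(x_j)^p.$$
Adding the two inequalities gives $(v_2-v_1)[D(x_1)^p-D(x_2)^p]\le Cs_1^{p-1}\sqrt{\eta\ell}$. Since $D'\ge a$,
$$(s_2-s_1)(x_1-x_2)\le C\sqrt{\eta\ell}=:\delta^2 .$$
This inequality is trivial if $b_1\le b_2$. It therefore holds for all support bids of all regular types with $s_1<s_2$.

Consequently, if $\tau$ uses rank $x$, all regular types with quantile above $s+\delta$ have ranks at least $x-\delta$. Because $X$ is uniform, $x\le s+2\delta$. Symmetrically, $x\ge s-2\delta$. Crossing types thus have $s_2-s_1\le4\delta$. So $\ell^2\le C\sqrt{\eta\ell}$, that is, $\ell\le C_1\eta^{1/3}$ for a constant $C_1$.

*Step 2: part (c).* Let $1-s\ge2C_1\eta^{1/3}$. By (11), $q_\tau=q_\tau^+$ on a set of measure at least $(1-s)/2$, and $q_\tau=q_\tau^-$ on a set of measure at least $s/L$. Then (6) gives (c). The same reasoning gives $\|q^x-1\|_\infty\le C\sqrt{\eta/(s(1-s))}$.

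*Step 3: parts (a) and (b).* Let $1-s\ge3C_1\eta^{1/3}$. A type $t$ that crosses $\tau$ has $1-s_t\ge\frac23(1-s)$ and $s/L\le s_t\le Ls$, so Step 2 applies to both types. Lemma 4 gives $|s_t-s|\le C\sqrt{\eta s/(1-s)}$, which proves (a). Inserting this and Step 2 in (13) proves (b).

For the remaining types, $s\ge1/2$ and $\epsilon(s)\ge c\eta^{2/3}$. Step 1 then gives both claims. ∎

**Proposition 4.** *For all sufficiently small $\eta$, every equilibrium satisfies*
$$c\sqrt\eta\le M\le C\sqrt\eta .$$

*Proof.* Up to a null event, misallocation requires two of the bidders to cross. Lemma 5(a) gives $M\le C\int_0^1\sqrt{\eta/(1-s)}\,ds\le C\sqrt\eta$.

For the lower bound, let $h=\zeta\sqrt\eta$, where $\zeta\in(0,1]$ is chosen below. The constants do not depend on $\zeta$. Average over the pairs $\tau_1=(s_1,z)$ and $\tau_2=(s_1+h,z)$ with $s_1\in[1/4,1/2]$. By (5), some regular pair has
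$$\int\iota(s_i,b)\,\sigma_{\tau_i}(db)\le m:=8\cdot4^{n-2}M,\qquad i=1,2.$$
Choose support bids $b_i$ with $\iota(s_i,b_i)\le m$. It suffices to show $m\ge ch$, so assume $m\le h/4$. Then $\Delta:=G(b_2)-G(b_1)\in[h/2,3h/2]$, and in particular $b_1<b_2$.

Write $q_i$, $q_i^\pm$ and $\lambda_i$ for the objects in (9). By Lemma 5(c), $q_i^\pm=1+O(\sqrt\eta)$, so $\lambda_i=\phi'(q_i^+)-\phi'(q_i^-)\le C\sqrt\eta$. Since $\int\phi(q_i)=\eta$, we also have $q_i^+-q_i^-\ge c\sqrt\eta$.

By (4), $v_i-b\ge c$ on the support of $\sigma_{\tau_i}$, so $\|\pi_{\tau_i}-\mathbf 1_{s_i}\|_1\le Cm$. Hence $q_i$ is within $Cm\sqrt\eta$ in $L^1$ of the step function equal to $q_i^-$ below $s_i$ and $q_i^+$ above it.

In an integral $\int(q_i-q_i^\pm)G_t(b_j)\,dt$, we may therefore replace $G_t(b_j)$ by $\mathbf 1_{s_j}$ and $q_i$ by this step function, at a cost $O(m\sqrt\eta)$. Up to errors of that size,
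$$G^{q_i}(b_1)=q_i^-G(b_1),\qquad G^{q_1}(b_2)-G^{q_1}(b_1)=q_1^+\Delta,\qquad G^{q_2}(b_2)-G^{q_2}(b_1)=q_2^-\Delta .$$
In words, the lower type overweights the rivals who bid between $b_1$ and $b_2$, and the higher type underweights them. With $\rho_i:=G^{q_i}(b_2)/G^{q_i}(b_1)$, we obtain
$$\rho_1-\rho_2=\Big(\frac{q_1^+}{q_1^-}-1\Big)\frac{\Delta}{G(b_1)}+O(m\sqrt\eta)\ge ch\sqrt\eta-Cm\sqrt\eta.\tag{14}$$

For small $\eta$, we have $v_1-b_2\ge v_2-b_2-Ch\ge c$. Let $R(w)=[(w-b_1)/(w-b_2)]^{1/p}$. Condition (i) says that $\rho_1\le R(v_1)$ and $\rho_2\ge R(v_2)$. The second inequality and $\rho_2\le1+Ch$ give $b_2-b_1\le Ch$. Thus $|R'|\le Ch$ on $[v_1,v_2]$, and
$$\rho_1-\rho_2\le R(v_1)-R(v_2)\le Ch^2 .$$
Combined with (14), this gives $m\ge(c-C\zeta)h$. A small fixed $\zeta$ completes the proof. ∎

## 5. Bid Distributions and Identification

### 5.1. The Distribution of Bids

Let $\beta^0$ be the strategy (1) without ambiguity, that is, with $D(x)=x$. By (6), (8) and dominated convergence, for every $x\in(0,1]$,
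$$\frac{\beta(x)-\beta^0(x)}{\sqrt\eta}\to p\sqrt{\frac2{\phi''(1)}}\int_0^x\Big(\frac rx\Big)^p\left(\sqrt{\frac{1-r}r}-\sqrt{\frac{1-x}x}\right)dv(r)>0 .$$
Ambiguity thus raises bids at the same order at which hedging scrambles the allocation. The effect of hedging on the distribution of bids is smaller. The reason is that $X$ and $S$ are both uniform, so their first-order differences cancel in the envelope formula.

**Proposition 5.** *For all sufficiently small $\eta$, every equilibrium satisfies*
$$|B(x)-\beta(x)|\le\frac{C\eta}{1-x+\eta^{1/3}},\qquad x\in(0,1].$$

*Proof.* Lemmas 4 and 5 give, almost surely,
$$S/L\le X\le LS,\qquad|X-S|\le C\sqrt{S\epsilon(S)},\qquad Y^p=D(X)^p+O\big(S^{p-1}\epsilon(S)\big).\tag{15}$$
In particular $|X-S|\le C\eta^{1/3}$. For any $r$ between $S$ and $X$, the ratios $r/S$ and $\epsilon(r)/\epsilon(S)$ are therefore bounded above and away from zero.

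Since $S$ and $X$ are uniform,
$$\Psi(r):=\mathbb E[D(X)^p;S\le r]-\int_0^rD(y)^p\,dy=\mathbb E\Big[\big(D(X)^p-D(r)^p\big)\big(1\{S\le r\}-1\{X\le r\}\big)\Big].$$
The integrand vanishes unless $r$ lies between $S$ and $X$. In that case $|X-r|\le C\sqrt{r\epsilon(r)}$, an event of probability at most $C\sqrt{r\epsilon(r)}$. The integrand is then at most $Cr^{p-1}\sqrt{r\epsilon(r)}$ in absolute value. So $|\Psi(r)|\le Cr^p\epsilon(r)$.

Lemma 2, (15) and an integration by parts now give
$$U(s)-U_D(s)=\int_0^sv'\,d\Psi+O\big(s^p\epsilon(s)\big)=O\big(s^p\epsilon(s)\big),$$
where we used that $\epsilon$ is increasing and $v''$ is bounded. As $U_D(s)\le Cs^{p+1}$, it follows that
$$\mathbf b=v(S)-\frac{U(S)}{Y^p}=v(S)-\frac{U_D(S)}{D(X)^p}+O(\epsilon(S)).$$
By (2), $v(S)-U_D(S)/D(X)^p$ differs from $\beta(X)$ by at most $C(S-X)^2/S\le C\epsilon(S)$. Hence $|B(X)-\beta(X)|\le C\epsilon(X)$ almost surely. Left-continuity extends the bound to every $x$. ∎

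Expected revenue is $\int_0^1B(x)\,d(x^n)$. It therefore differs from the revenue under $\beta$ by $O(\eta\log(1/\eta))$.

### 5.2. Identification

Suppose participation is exogenous, so that $(v,\Gamma,\theta)$ is the same in auctions with $n_1<n_2$ bidders. Let $B_1$ and $B_2$ be the bid quantile functions of any equilibria in the two auctions, and let $p_j$ and $\beta_j$ correspond to $n_j$. In terms of quantiles, the formulas in Proposition 3 of Aryal and Kim (2015) are
$$\frac1{\hat H}=\frac{B_1'/p_1-B_2'/p_2}{B_2-B_1},\qquad\hat D(x)=\exp\Big(-\int_x^1\frac{dy}{\hat H(y)}\Big),\qquad\hat v=B_1+\frac{\hat HB_1'}{p_1}.\tag{16}$$
They return $D$ and $v$ when $B_j=\beta_j$. Their derivation inverts a deterministic bid function, which Proposition 3 rules out. The next result shows what they recover nonetheless.

**Proposition 6.** *(a) For every $\eta>0$,*
$$\lim_{x\to0}\frac{B_1(x)}{B_2(x)}=\frac{(n_1-1)(n_2-\theta)}{(n_2-1)(n_1-\theta)},$$
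*so $\theta$ is identified exactly.*

*(b) Fix $x_0\in(0,1/2)$, and let constants depend also on $x_0$. For all sufficiently small $\eta$, the $B_j$ are Lipschitz on $[x_0,1]$, and*
$$\sup_{x\in[x_0,1]}|\hat D(x)-D(x)|\le C\eta^{2/3}.$$

*(c) For such $\eta$ and all $x,y\in[x_0,1-x_0]$,*
$$\Big|\log\frac{\hat D(y)}{\hat D(x)}-\log\frac{D(y)}{D(x)}\Big|+\Big|\int_x^y(\hat v(r)-v(r))\,dr\Big|\le C\eta .$$

*Proof.* (a) Fix one auction. For a regular type with small $s$, compare $q_\tau$ in (ii) with $q^{Ls}$. By Lemma 4, $G^{q^{Ls}}=(a+o(1))G$ on the support of $\sigma_\tau$, where $o(1)$ depends only on $s$. Since $(v(s)-b)^{1/p}G^{q_\tau}(b)$ is constant there, we get
$$\int\frac{aG(b)}{G^{q_\tau}(b)}\,\sigma_\tau(db)\ge1-o(1).$$
The integrand is at most $1$. So, conditionally on $S\le r$, we have $Y=aX+o_P(r)$ as $r\to0$.

Take two independent bidders, each conditioned on $S_i\le r$. On the event $\{S_1<S_2,\ \mathbf b_1>\mathbf b_2\}$, condition (i) gives $(v(S_i)-\mathbf b_i)Y_i^p\ge(v(S_i)-\mathbf b_j)(aX_j)^p$ for $\{i,j\}=\{1,2\}$. Adding the two inequalities shows that on this event
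$$(S_2-S_1)(X_1^p-X_2^p)=o_P(r^{p+1}).$$
The variables $S_i/r$ and $X_i/r$ lie in $[0,L]$ and have conditional densities at most $1$. So $|S_2-S_1|\,|X_1^p-X_2^p|/r^{p+1}$ is bounded away from zero in probability. The conditional probability of the event must therefore vanish.

By Lemma 4, it follows that $\mathbb E[\iota(S,\mathbf b);S\le r/L]=o(r^2)$. By (5), conditionally on $S\le r$, we then have $X=S+o_P(r)$ and $Y=aS+o_P(r)$. Since $Y\le ALS$, Lemma 2 gives
$$U(r)\sim\frac{v'(0)a^pr^{p+1}}{p+1},\qquad\frac{B(X)}X=\frac{v(S)-U(S)/Y^p}{X}\to\frac{p\,v'(0)}{p+1},$$
the last limit in conditional probability. It also holds conditionally on $X\le r/L$, a subevent of relative probability $1/L$. As $X$ is uniform and $B$ is monotone,
$$\frac{B(x)}x\to\frac{p\,v'(0)}{p+1}=v'(0)\frac{n-1}{n-\theta}.$$
Taking the ratio over the two auctions gives the stated limit, which is strictly increasing in $\theta$.

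(b) For almost every $y$, the bid $B(y)$ lies in the support of some regular $\tau$. For $0<x<y$, condition (i) and (12) give
$$B(y)-B(x)\le\log\frac{v(s)-B(x)}{v(s)-B(y)}\le\frac{pA}a\log\frac yx .$$
By left-continuity, $B$ is Lipschitz on $[x_0,1]$.

By (1) and (6), $\beta_2-\beta_1\ge c$ on $[x_0,1]$ for small $\eta$, and the $\beta_j$ are uniformly Lipschitz. Now $\log\hat D(x)$ is a linear combination of the integrals $\int_x^1dB_j/(B_2-B_1)$. By Proposition 5, replacing the denominator by $\beta_2-\beta_1$ changes each integral by $O(\eta^{2/3})$. Replacing $dB_j$ by $d\beta_j$ then changes it by $O(\eta^{2/3})$, by integration by parts. The result is $\log D(x)$.

(c) Let $y\in[x_0,1-x_0]$ and $\tau$ be as in (b), with $B$ differentiable at $y$. Applying (i) and (12) on both sides of $y$ gives
$$e^{-\omega_\tau}\le\frac{yB'(y)}{p(v(s)-B(y))}\le e^{\omega_\tau}.$$
By Lemma 5, $\omega_\tau$ and $|s-y|$ are $O(\sqrt\eta)$. By (6), $D(y)=y+O(\sqrt\eta)$ on $[0,1]$, and convexity gives $D'=1+O(\sqrt\eta)$ on $[x_0,1-x_0]$. Compare with $\beta'=p(v-\beta)D'/D$ and use Proposition 5. The errors $d_j=B_j-\beta_j$ then satisfy $|d_j|\le C\eta$ and $|d_j'|\le C\sqrt\eta$ almost everywhere on this interval.

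On the same interval, $\beta_2-\beta_1$ and $\beta_1'/p_1-\beta_2'/p_2=(\beta_2-\beta_1)D'/D$ are bounded away from zero. So $1/\hat H$ and $\hat v$ are smooth functions of $(B_1,B_2,B_1',B_2')$ in the relevant range. By Taylor's theorem, each of $1/\hat H-D'/D$ and $\hat v-v$ has the form
$$k_1d_1'+k_2d_2'+O(\eta),$$
where the $k_j$ are smooth functions of $(\beta_1,\beta_2,\beta_1',\beta_2')$. Because $D'$ is monotone and bounded, the $k_j$ have uniformly bounded variation. Integration by parts gives $\int_x^yk_jd_j'=O(\eta)$. ∎

### 5.3. Discussion

By (8), the gap between $D$ and the $45^\circ$ line has order $\sqrt\eta$. At each interior quantile, (16) therefore measures this gap with relative error $O(\eta^{1/6})$. An econometrician who wrongly assumes a most pessimistic prior gets ambiguity, integrated value quantiles and revenue right to first order. She is wrong about the allocation, which she takes to be efficient. The misallocations occur between close values: by Lemma 5(a), the expected surplus lost is at most $C\int_0^1\epsilon(s)\,ds=O(\eta\log(1/\eta))$.

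Three qualifications apply. First, (3) takes the worst case after averaging over the bidder's own lottery, as in Gilboa and Schmeidler (1989). A bidder who expects the worst case to respond to her realized bid gains nothing by randomizing; see Saito (2015) on this distinction.

Second, the proofs use the bounds on likelihood ratios. They do not cover an unmodified entropy ball, in which a prior can rule out all low types.

Third, by Jensen's inequality, equilibria of the game whose types are values alone are exactly our equilibria that ignore $z$. Propositions 3–6 thus apply to that game. We have not shown that the equilibrium in Proposition 2 can always be chosen to ignore $z$.

## 6. Conclusion

A most pessimistic prior is what guarantees that maxmin bidders behave as in a standard first-price auction. With a smooth divergence ball, however small, almost every type randomizes, and the probability of misallocation has the same order as the effect of ambiguity on bids. The distribution of bids is much less sensitive, and identification from the number of bidders survives to first order.

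Several questions remain. We do not know whether the equilibrium is unique, or whether $M/\sqrt\eta$ converges. It is also open whether $F_0$ and $\eta$ are identified exactly when the radius is not small.
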